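# The Counterpart of Sub-Gaussianity for Unknown Variances in Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual stopping rules for Gaussian arms with known variances remain correct under sub-Gaussian noise. We ask which class plays this role when the variances are unknown, and we determine it exactly. The class, which we call sub-Student, is defined by anti-concentration. It contains all Gaussian scale mixtures, however heavy their tails, and it excludes the uniform distribution. We calibrate the Gaussian likelihood ratio stopping rule on the whole class, even when an adversary chooses the noise distribution and its scale at each round. The resulting algorithm is still asymptotically optimal on Gaussian instances. Conversely, no algorithm can keep this optimality while tolerating a small contamination by a centered density outside the class. Under changing variances, the optimal deterministic threshold is $\log(t/\delta)$ up to iterated logarithms.

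## 1. Introduction

In fixed-confidence Best-Arm Identification (BAI), an agent samples $K$ arms until it can name the one with the largest mean, with error probability at most $\delta$. The sharpest results assume Gaussian rewards. For known variances this assumption is mild. The martingales used to calibrate the stopping rule remain supermartingales under conditionally sub-Gaussian noise, so the Gaussian algorithm is correct on a nonparametric class at no cost.

Jourdan, Degenne and Kaufmann (2023), hereafter JDK, gave asymptotically optimal algorithms for Gaussian arms with *unknown* variances. Their calibration uses the exact law of the empirical variance, and they do not expect it to extend to sub-Gaussian arms (their Appendix E.2.1). We ask what the right class would be. *For which noise distributions can one be $\delta$-correct while paying only the Gaussian unknown-variance sample complexity?*

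Formally, let $\mu\in\mathbb R^K$ have a unique largest coordinate $a^\star$, and let $(\mathcal F_t)$ be a filtration. At time $t$ the agent picks an $\mathcal F_{t-1}$-measurable arm $a_t$ and observes the $\mathcal F_t$-measurable reward
$$X_t=\mu_{a_t}+\xi_t .$$
Given a class of distributions, we consider two noise models.

- The noise is *adaptive* if the conditional law of $\xi_t$ given $\mathcal F_{t-1}$ belongs to the class almost surely. This law may depend on the whole past.
- The noise is *stationary* if the arms are independent and each has i.i.d. noise with a law in the class. This is the usual bandit model.

**Definition 1 ($\delta$-correct).** An algorithm with stopping time $\tau_\delta$ and recommendation $\hat a_{\tau_\delta}$ is $\delta$-correct on a model if $\mathbb P(\tau_\delta<\infty,\ \hat a_{\tau_\delta}\ne a^\star)\le\delta$ on every instance of that model.

The answer to our question is the class of sub-Student distributions (Definition 2). We give explicit thresholds that make the Generalized Likelihood Ratio (GLR) stopping rule of JDK $\delta$-correct under adaptive sub-Student noise, with no bound on scales or moments (Theorem 5). Their dependency on time is optimal at first order (Theorem 6). With these thresholds, Track-and-Stop still reaches the Gaussian characteristic time (Theorem 7). Finally, the class cannot be enlarged, either for the GLR rule or for any other algorithm (Theorem 9).

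**Related work.** At a fixed sample size, the conservativeness of the $t$-test was studied by Efron (1969) and Benjamini (1983). The closest result is that of Bakirov and Székely (2006): at small levels, Student's quantiles remain valid for independent Gaussian scale mixtures. Robustness to that subclass is therefore to be expected. Their theorem does not allow variances that react to the data, and it does not identify the largest class. The time-uniform $t$-tests of Lai (1976) and Wang and Ramdas (2023) are calibrated for i.i.d. Gaussian data.

Self-normalized inequalities allow adaptive scales (de la Peña, Klass and Lai, 2004), and Chen et al. (2026) study scale-invariant versions. These bounds control quadratic statistics, and we need the logarithmic GLR statistic with leading constant one. Optimal BAI under heavy tails is known when a moment bound is given (Agrawal, Juneja and Glynn, 2020), with a different characteristic time.

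Several ingredients come from earlier work. Our test functions appear in the self-normalized large deviations of Shao (1997). Grünwald et al. (2024) show that they are e-variables for the centered Gaussian family. The perturbation in Theorem 9(b) is the first-order condition for reverse information projections (Li, 1999). Restarting when a larger scale appears is a device of scale-free online learning (Mhammedi and Koolen, 2020).

## 2. GLR Stopping Rules and Sub-Student Distributions

Section 2.1 recalls the objects of JDK, and Section 2.2 introduces the class. We write $\varphi$ for the standard Gaussian density and $d(y)=\frac12\log(1+y^2)$.

### 2.1 GLR Stopping Rules

The smallest KL divergence from $\mathcal N(m,s^2)$ to a Gaussian with mean $\lambda$ is $d((m-\lambda)/s)$. The characteristic time is defined by $T^\star(\mu,\sigma^2)^{-1}=\max_w F(w;\mu,\sigma^2)$, where $w$ ranges over the probability simplex and
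$$F(w;\mu,\sigma^2)=\min_{a\ne a^\star}\ \inf_{\lambda\in\mathbb R}\sum_{b\in\{a,a^\star\}}w_b\,d\Big(\frac{\mu_b-\lambda}{\sigma_b}\Big).$$
An algorithm that is $\delta$-correct on Gaussian instances satisfies $\mathbb E[\tau_\delta]\ge T^\star(\mu,\sigma^2)\log\frac1{2.4\delta}$ on each of them (Garivier and Kaufmann, 2016; JDK). We call it *asymptotically optimal* on such an instance if $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\le T^\star(\mu,\sigma^2)$.

Let $N_{t,a}$, $\mu_{t,a}$ and $\sigma^2_{t,a}$ be the count, empirical mean and empirical variance of arm $a$. The variance is normalized by $N_{t,a}$ and is zero for an unsampled arm. Let $\hat a_t$ be the empirical best arm. The GLR statistic and stopping rule are
$$Z_a(t)=\inf_{\lambda\in\mathbb R}\sum_{b\in\{a,\hat a_t\}}N_{t,b}\,d\Big(\frac{\mu_{t,b}-\lambda}{\sigma_{t,b}}\Big),$$
$$\tau_\delta=\inf\Big\{t:\ \min_a\sigma_{t,a}>0\ \text{ and }\ Z_a(t)>c_{\hat a_t,a}(t,\delta)\ \text{ for all }a\ne\hat a_t\Big\}.$$

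### 2.2 Sub-Student Distributions

For $\alpha\ge1$ and $\theta\in\mathbb R$, let
$$e_{\alpha,\theta}(x)=\alpha\exp\Big(\frac12-\frac{\alpha^2}{2}(1-\theta x)^2\Big)=\frac{\alpha\,\varphi(\alpha-\alpha\theta x)}{\varphi(1)} .$$

**Definition 2 (Sub-Student).** A random variable $\xi$, or its law, is sub-Student if $\mathbb E[e_{\alpha,\theta}(\xi)]\le1$ for all $\alpha\ge1$ and $\theta\in\mathbb R$.

Let $G$ be a standard Gaussian independent of $\xi$. The definition says that, for every $\beta\in\mathbb R$, the density of $G+\beta\xi$ at each $\alpha\ge1$ is at most $\varphi(1)/\alpha$. This bound is the upper envelope of the centered Gaussian densities. The definition involves no variance proxy.

Lemma 3 links these functions to the transportation cost $d$.

**Lemma 3.** Let $P$ have mean $m$ and variance $s^2\in(0,\infty)$. Set $v=m^2+s^2$, $\hat\theta=m/v$, $\hat\alpha=\sqrt v/s$ and $\psi(h)=(e^{2h}-1-2h)/2\ge0$. Then $\log\hat\alpha=d(m/s)$, the function $e_{\hat\alpha,\hat\theta}$ is the density of $\mathcal N(m,s^2)$ with respect to $\mathcal N(0,v)$, and
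$$\mathbb E_P[\log e_{\alpha,\theta}]=d(m/s)-\psi\big(\log(\alpha/\hat\alpha)\big)-\frac{\alpha^2v}{2}(\theta-\hat\theta)^2. \tag{1}$$
A centered law $Q$ is sub-Student if and only if $\mathrm{KL}(P,Q)\ge d(m/s)$ for every such $P$.

The last statement parallels the characterization of $\sigma^2$-sub-Gaussian laws by $\mathrm{KL}(P,Q)\ge m^2/(2\sigma^2)$. Lemma 4 shows how different the two classes are.

**Lemma 4.**

1. The class is closed under scaling and under mixtures. It contains all Gaussian scale mixtures, including the Laplace, logistic, Student and symmetric stable laws.
2. Away from $0$, a sub-Student law has a density $f$ with $|x|f(x)\le\varphi(1)<1/4$. Conversely, a symmetric law with a density $f$ away from $0$ such that $|x|f(x)\le1/8$ is sub-Student.
3. A sub-Student variable satisfies $\mathbb E\xi=0$, $\mathbb E\xi^3=0$ and $\mathbb E\xi^4\ge3(\mathbb E\xi^2)^2$, each whenever the moments involved exist.

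For symmetric laws, the condition is thus a bound on the density of $\log|\xi|$, up to a factor two. The class is larger than the Gaussian scale mixtures: it contains the bounded bimodal law with density $1/(8|x|)$ on $\{1\le|x|\le e^4\}$. It excludes the Rademacher and uniform laws.

## 3. Calibration of the Stopping Thresholds

By (1), the GLR statistic of one arm is a supremum over $(\alpha,\theta)$ of logarithms of supermartingales. The method of mixtures does not apply directly. The best $\theta$ scales as the inverse of the noise level, which the adversary can move without limit, and no proper prior is scale invariant. We therefore start a new mixture each time the noise reaches a record size.

### 3.1 Record Thresholds

For counts $n_1,n_2$ and $r\ge1$, write $n=n_1+n_2$ and $\underline n=\min\{n_1,n_2\}$. Let $c(n_1,n_2,r,\delta)=+\infty$ if $\underline n<6$, and otherwise
$$c(n_1,n_2,r,\delta)=\frac{\underline n}{\underline n-3}\,(x+2\log x),\qquad x=\log\frac{(K-1)r}{\delta}+10\log(2+3\log n)+13. \tag{2}$$
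Let $R_{t,a}$ count the observations of arm $a$ up to time $t$ that were strictly above, or strictly below, all its earlier observations. The first observation counts.

**Theorem 5.** Under any sampling rule, the GLR stopping rule with $c_{a,b}(t,\delta)=c(N_{t,a},N_{t,b},r,\delta)$ is $\delta$-correct in the following cases, where $n=N_{t,a}+N_{t,b}$.

- (a) The noise is adaptive sub-Student, and either $r=R_{t,a}+R_{t,b}$ or $r=n$.
- (b) The noise is stationary sub-Student, and $r=4\log_2(2Kn/\delta)$.

For fixed $K$ and $\underline n\ge\max\{6,\log(n/\delta)\}$, these thresholds equal $\log(r/\delta)+O(\log\log(n/\delta))$. Case (b) therefore has the leading term $\log(1/\delta)$ and the $O(\log\log t)$ growth that JDK obtain for Gaussians. The first choice in (a) is valid against the adversary, and also grows as $\log\log t$ when the data happen to be stationary.

### 3.2 The Price of Changing Variances

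With $r=n$, the threshold grows as $\log t$. Treating the two arms separately would give $2\log t$, and we save this factor by using the infimum over $\lambda$ in $Z_a(t)$. The remaining $\log t$ is necessary, even for Gaussian noise with variances fixed in advance.

**Theorem 6.** Let $K=2$ and $\delta\le1/4$, and sample the arms alternately. Suppose that the GLR rule with a deterministic threshold $c(t,\delta)\ge0$ is $\delta$-correct whenever the $\xi_t$ are independent centered Gaussians with arbitrary variances. Then, for every positive integer $N$ such that $N\ge6y^2$ with $y=\log(N/\delta)$,
$$\max_{2N\le t\le4N}c(t,\delta)\ \ge\ y-\tfrac52\log y-8 .$$

In this range, Theorems 5 and 6 match up to $O(\log\log(t/\delta))$. In particular, the heuristic threshold $\log((1+\log t)/\delta)$ is not valid under changing variances.

## 4. Sample Complexity

Section 4.1 shows that correctness on the class costs nothing at first order. Section 4.2 shows that this fails outside the class.

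### 4.1 Upper Bound

We use Track-and-Stop with the unknown-variance transportation costs, as in JDK. Let $w_t$ maximize $F(\cdot\,;\mu_t,\sigma_t^2)$, with $w_t$ uniform when this function is undefined. The weights are followed by C-tracking (Garivier and Kaufmann, 2016).

**Theorem 7.** Combine Track-and-Stop with any threshold of Theorem 5, and let $\sigma^2\in(0,\infty)^K$. On the event $\{(\mu_t,\sigma^2_t)\to(\mu,\sigma^2)\}$,
$$\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le T^\star(\mu,\sigma^2).$$
For stationary sub-Student noise with variances $\sigma^2$, this event has probability one. If the sixth moments are finite, the same bound holds for $\mathbb E[\tau_\delta]$.

### 4.2 Impossibility Results

We use a variant of the notion of asymptotically tight threshold from JDK. The two thresholds of Theorem 5 that depend only on the counts satisfy it.

**Definition 8.** A threshold $c(n_1,n_2,\delta)$ is *tight* if $\inf_{n_1,n_2}c(n_1,n_2,\delta)\to\infty$ as $\delta\to0$ and, for every $\kappa>0$,
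$$\limsup_{\delta\to0}\frac{c(n,n,\delta)}{\log(1/\delta)}\le1\qquad\text{where }n=\lceil\kappa\log(1/\delta)\rceil.$$

**Theorem 9.** Let $K=2$, and let $Q$ be a centered law that is not sub-Student.

- (a) There are $\gamma<1$ and a stationary instance, with one Gaussian arm and one arm of law $Q$, with the following property. Under alternate sampling, the GLR rule with any tight threshold errs with probability at least $\delta^\gamma$ for all small $\delta$.
- (b) If $Q$ has a density, there are $v>0$ and a Gaussian instance $(\mu,\sigma^2)$ such that the following holds for all small $\varepsilon>0$. Suppose that, for each $\delta$, an algorithm is $\delta$-correct whenever each arm is Gaussian or a translate of $(1-\varepsilon)\mathcal N(0,v)+\varepsilon Q$. Then, on that Gaussian instance,
$$\liminf_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}>T^\star(\mu,\sigma^2).$$

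Theorems 5, 7 and 9, together with the convexity of the class, answer our question.

**Corollary 10.** For a centered law $Q$ with a density, the following are equivalent.

1. $Q$ is sub-Student.
2. For every $K$, some tight threshold makes the GLR rule $\delta$-correct under all sampling rules, whenever each arm is Gaussian or a translate of $Q$.
3. For every $K$, some algorithm is asymptotically optimal on all Gaussian instances and is $\delta$-correct whenever each noise law is a mixture of $Q$ and a centered Gaussian.

## 5. Conclusion

The Gaussian theory with unknown variances has a nonparametric extension, and the sub-Student class is its exact extent. It covers heavy tails and adversarial volatility. It excludes nonzero skewness and kurtosis below three.

We did not optimize the constants in (2), which are conservative at moderate $\delta$. Our optimality claim concerns Gaussian instances only. Under infinite variance we prove correctness but no bound on the stopping time. An algorithm that is optimal at every sub-Student instance remains to be found.

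## Appendix A. Outline

- Appendix B proves Lemmas 3 and 4.
- Appendix C proves a time-uniform concentration inequality for a pair of arms.
- Appendix D proves Theorems 5 and 6.
- Appendix E proves Theorems 7 and 9.

We use the following fact twice. If $(m_1,s_1)\to(0,0)$ with $s_1>0$, and $(m_2,s_2)\to(m,s)$ with $s>0$, then
$$\inf_\lambda\Big[d\Big(\frac{m_1-\lambda}{s_1}\Big)+d\Big(\frac{m_2-\lambda}{s_2}\Big)\Big]\to d(m/s). \tag{3}$$
For the upper bound, take $\lambda=m_1$. For the lower bound, note that the first term diverges uniformly outside any neighborhood of $\lambda=0$.

## Appendix B. Sub-Student Distributions

### B.1 Proof of Lemma 3

We have $\mathbb E_P(1-\theta X)^2=\hat\alpha^{-2}+v(\theta-\hat\theta)^2$, which gives (1). Expanding the square gives
$$\log e_{\hat\alpha,\hat\theta}(x)=\log\frac{\sqrt v}{s}-\frac{(x-m)^2}{2s^2}+\frac{x^2}{2v},$$
which is the stated log-likelihood ratio.

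If $Q$ is sub-Student, the Donsker–Varadhan inequality and (1) yield
$$\mathrm{KL}(P,Q)\ge\mathbb E_P\log e_{\hat\alpha,\hat\theta}-\log\mathbb E_Qe_{\hat\alpha,\hat\theta}\ge d(m/s).$$

Conversely, suppose that $Q$ is centered and $\mathbb E_Qe_{\alpha,\theta}>1$. Since $\alpha e^{(1-\alpha^2)/2}\le1$, we have $\theta\ne0$ and $Q$ is not a point mass. Let $P$ have density proportional to $e_{\alpha,\theta}$ with respect to $Q$. It has finite moments and positive variance. By (1),
$$\mathrm{KL}(P,Q)=\mathbb E_P\log e_{\alpha,\theta}-\log\mathbb E_Qe_{\alpha,\theta}<d(m/s).\qquad∎$$

### B.2 Proof of Lemma 4

**Part 1.** The constraints are linear in the law, and scaling only changes $\theta$. If $\xi$ is a centered Gaussian, so is $G+\beta\xi$, and $\sup_{s>0}\varphi(\alpha/s)/s=\varphi(1)/\alpha$.

For the other parts, put $q=\alpha^2$ and $H(q)=e^{(q-1)/2}/\sqrt q$. Definition 2 reads
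$$\mathbb E\exp\big(q(\theta\xi-\theta^2\xi^2/2)\big)\le H(q)\qquad\text{for all }q\ge1,\ \theta\in\mathbb R. \tag{4}$$

**Part 2, necessity.** For $|x|\ge w>0$, take $\theta=1/x$ and $\alpha=|x|/w$. This shows that the density of $\xi+wG$ at $x$ is at most $\varphi(1)/|x|$. Letting $w\to0$ gives $\mathbb P(\xi\in I)\le\int_I\varphi(1)|x|^{-1}dx$ for every open interval $I$ bounded away from $0$.

**Part 2, sufficiency.** We may take $\theta\ne0$. Let $g_q(v)=e^{-v^2/(2q)}\cosh v$. By symmetry, the left side of (4) is $\mathbb E g_q(q|\theta\xi|)$. On $(0,\infty)$, the variable $q|\theta\xi|$ has density at most $1/(4v)$. Since $g_q(0)=1$, it suffices to prove
$$J(q):=\int_0^\infty(g_q(v)-1)_+\frac{dv}v\le4(H(q)-1).$$

Both sides vanish at $q=1$, so we compare derivatives. For $q>1$, the set $\{v>0:g_q(v)>1\}$ is an interval $(0,v_q)$, because $v^{-2}\log\cosh v$ decreases. The derivative $\partial_vg_q=g_q(v)(\tanh v-v/q)$ integrates to zero over this interval. Hence
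$$J'(q)=\frac1{2q^2}\int_0^{v_q}v\,g_q(v)\,dv=\frac{I(q)}{2q},\qquad I(q):=\int_0^{v_q}g_q(v)\tanh v\,dv .$$
As $H'(q)=(q-1)H(q)/(2q)$, we need $I(q)\le4(q-1)H(q)$.

For $q\ge2.1$,
$$I(q)\le\tfrac12\int_{\mathbb R}e^{v-v^2/(2q)}dv=\sqrt{\pi e/2}\;qH(q)\le4(q-1)H(q).$$

For $q\le2.1$, set $y=\log\cosh v$. From $(\sinh v/v)^2\le e^{v^2/3}$ we get $\sinh^{-2}v\ge v^{-2}-1/3$, that is, $\tanh v\le v/\sqrt{1+2v^2/3}$. Integrating gives $v^2\ge2y+2y^2/3$. Therefore
$$\log g_q(v)\le\frac{y\,(3(q-1)-y)}{3q}\le\frac{3(q-1)^2}{4q}.$$
In particular, $y<3(q-1)$ on $(0,v_q)$. Since $dy=\tanh v\,dv$, we obtain $I(q)\le3(q-1)e^{3(q-1)^2/(4q)}$.

The function $\frac{3(q-1)^2}{4q}-\log H(q)$ has derivative $(1-\frac1q)(\frac14+\frac3{4q})\ge0$. Its value at $2.1$ is below $0.26<\log(4/3)$. Thus $I(q)\le4(q-1)H(q)$ in this case too.

**Part 3.** The derivatives of $u\mapsto e^{q(u-u^2/2)}$ of each order are bounded, uniformly over $q\in[1,2]$. Its Taylor expansion is
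$$1+qu+\frac{q(q-1)}2u^2+\frac{q^2(q-3)}6u^3+\frac{q^2(q^2-6q+3)}{24}u^4+\cdots$$
By dominated convergence, we may expand (4) in $\theta$ up to the order of any finite moment.

Taking $q=1$ and $\theta\to0$ from both sides gives $\mathbb E\xi=0$, and then $\mathbb E\xi^3=0$. Taking $q=1+\sigma^2\theta^2$ with $\sigma^2=\mathbb E\xi^2$, the terms in $\theta^4$ give $\sigma^4/2-\mathbb E\xi^4/12\le\sigma^4/4$. ∎

## Appendix C. Concentration

Fix two arms, labeled $1$ and $2$. In this appendix, "pull" means a pull of one of them. Let $n_i=N_{t,i}$, $n=n_1+n_2$ and $\underline n=\min\{n_1,n_2\}$. Define
$$\ell_i(y)=n_i\,d\Big(\frac{\mu_{t,i}-\mu_i-y}{\sigma_{t,i}}\Big),\qquad W_t=\inf_{y\in\mathbb R}\,[\ell_1(y)+\ell_2(y)].$$
A pull at time $s$ is a *record* if $|\xi_s|$ is positive and exceeds the absolute noise of every earlier pull. Let $k_1<k_2<\cdots$ be the record times, and let $\rho_t$ be the number of records up to time $t$.

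**Theorem 11.** Under adaptive sub-Student noise, the following holds with probability at least $1-\delta$. For all $t$ such that $\underline n\ge6$ and $\sigma_{t,1},\sigma_{t,2}>0$,
$$\Big(1-\frac3{\underline n}\Big)W_t\le x+2\log x,\qquad x=\log\frac{\rho_t}\delta+10\log(2+3\log n)+13 .$$

**Proof.**

*Step 1: one supermartingale per record.* The function $p(z)=1/(z(2+|\log z|)^2)$ is a decreasing probability density on $(0,\infty)$, and $\sum_{j\ge1}p(j)\le\frac14+\frac12<1$. For $y\ge0$ and $h>0$,
$$\int_y^{y+h}p\ \ge\ h\,p(y+h)=\frac1{(1+y/h)(2+|\log(y+h)|)^2}. \tag{5}$$

Let $\Pi$ be the probability measure on $[0,\infty)\times\mathbb R$ with mass $1/2$ at $(0,0)$ and density $\frac14p(\gamma)p(|z|)$ elsewhere. For $j\ge1$, set
$$M^j_t=\iint\prod_{i=1}^2\ \prod_{k_j<s\le t,\ a_s=i}e_{\exp(\gamma_i),\,z_i/|\xi_{k_j}|}(\xi_s)\ \ \Pi(d\gamma_1,dz_1)\,\Pi(d\gamma_2,dz_2),$$
where empty products equal one.

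On $\{k_j<s\}$, the parameters of the factor at time $s$ are $\mathcal F_{s-1}$-measurable. By Definition 2, $M^j$ is a nonnegative supermartingale started at one. Ville's inequality and a union bound give, with probability at least $1-\delta$,
$$M_t^j\le\frac1{\delta\,p(j)}\qquad\text{for all }j,t. \tag{6}$$

The rest of the proof is deterministic. Fix $t$ as in the statement. Let $S_i$ and $V_i$ be the sum and the sum of squares of the noises of arm $i$, and put $u_i=|S_i|/\sqrt{n_iV_i}<1$. For the empirical law of these noises, the parameters of Lemma 3 are
$$\hat\theta_i=S_i/V_i,\qquad\hat\alpha_i=e^{\hat\gamma_i}=(1-u_i^2)^{-1/2}.$$
Write $\ell_i=\ell_i(0)=n_i\hat\gamma_i$, and note that $n_iu_i^2\le2\ell_i$.

*Step 2: one scale is enough.* Let $V=\max\{V_1,V_2\}$, $A=\{i:V_i\ge V/n^3\}$ and $\Lambda=\sum_{i\in A}\ell_i$. We claim that
$$W_t\le\Lambda+1. \tag{7}$$
If $A=\{1,2\}$, take $y=0$.

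Otherwise, say $A=\{1\}$, and take $y=S_2/n_2$. Then $\ell_2(y)=0$ and $|y|\le\sqrt{V_2}\le\sqrt{V_1}\,n^{-3/2}$. By the triangle inequality in $\mathbb R^{n_1}$,
$$\ell_1(y)-\ell_1=\frac{n_1}2\log\frac{\sum_{s\le t,\,a_s=1}(\xi_s-y)^2}{V_1}\le n_1\log\Big(1+\frac{\sqrt{n_1}\,|y|}{\sqrt{V_1}}\Big)\le1 .$$

*Step 3: a box of good parameters.* For $i\in A$, let $h_i=1/(2\sqrt{n_i})$ and $\bar\theta_i=|\hat\theta_i|+1/(\hat\alpha_i\sqrt{V_i})$. Let $B_i$ be the set of $(\gamma,\theta)$ such that $\theta$ has the sign of $\hat\theta_i$ (positive if $\hat\theta_i=0$) and
$$\hat\gamma_i\le\gamma\le\hat\gamma_i+h_i,\qquad|\hat\theta_i|\le|\theta|\le\bar\theta_i .$$
Use (1), the bound $\psi(h)\le h^2e^{2h}$ for $h\ge0$, and $n_i\ge6$. On $B_i$, this gives
$$\sum_{s\le t,\ a_s=i}\log e_{\exp(\gamma),\theta}(\xi_s)\ge\ell_i-\tfrac34e^{2h_i}\ge\ell_i-1.2. \tag{8}$$
Moreover, $\sqrt{V_i}\,\bar\theta_i=\sqrt{n_i}\,u_i+\sqrt{1-u_i^2}$ lies in $[1,\sqrt{n_i+1}]$. Since $i\in A$ and $n_i+1\le n$,
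$$1\le\sqrt V\,\bar\theta_i\le n^2. \tag{9}$$

*Step 4: choice of the record.* Let $k$ be the first pull with $|\xi_k|\ge\sqrt V/n^3$. We have $k\le t$, because some absolute noise is at least $\sqrt{V/n}$. This pull is a record, so $k=k_j$ for some $j\le\rho_t$. Also $|\xi_k|\le\sqrt V$.

The process $M^j$ omits the terms $s\le k$ of (8), which we now bound. For $s<k$, (9) gives $|\theta\xi_s|\le1/n$. Maximizing over $\alpha>0$,
$$\log e_{\alpha,\theta}(\xi_s)\le-\log|1-\theta\xi_s|\le\frac1{n-1}.$$
Over both arms, these terms total at most $1$. The term $s=k$ is present only if $a_k=i\in A$, and it is then at most $\gamma+\frac12\le\hat\gamma_i+0.8$.

In $M^j_t$, restrict the integral to $(\gamma_i,z_i/|\xi_k|)\in B_i$ for $i\in A$. For $i\notin A$, restrict it to the atom $(0,0)$, where all factors equal one. On this set, the logarithm of the integrand is at least
$$\sum_{i\in A}(\ell_i-\hat\gamma_i-1.2)-1.8 .$$

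*Step 5: prior mass of the box.* Let $D=2+3\log n\ge4$ and $i\in A$. We apply (5) to each side of the box.

For $|z|=|\theta\xi_k|$, the ratio $y/h$ is $\hat\alpha_i\sqrt{n_i}\,u_i\le\hat\alpha_i\sqrt{2\ell_i}$. By (9), the right endpoint lies in $[n^{-3},n^2]$.

For $\gamma$, the ratio is $2\sqrt{n_i}\,\hat\gamma_i=\sqrt{2\ell_i}\sqrt{2\hat\gamma_i}\le\sqrt{2\ell_i}\,\hat\alpha_i^{1/2}$. The right endpoint lies in $[1/(2\sqrt n),e^{\hat\gamma_i}]$, so
$$2+|\log(\hat\gamma_i+h_i)|\le D+\hat\gamma_i\le D\hat\alpha_i^{1/4}.$$

Each side therefore has $p$-mass at least $[\hat\alpha_i(1+\sqrt{2\ell_i})D^2]^{-1}$. Since $(1+\sqrt{2\ell})^2\le3(1+\ell)$, the box has $\Pi$-mass at least $[12\hat\alpha_i^2(1+\ell_i)D^4]^{-1}$. The atom has mass $1/2$.

Combine this with Step 4, using $\hat\gamma_i\le\ell_i/\underline n$ and $2(\log12+1.2)+1.8\le9.2$. We get
$$\log M^j_t\ge\Big(1-\frac3{\underline n}\Big)\Lambda-2\log(1+\Lambda)-8\log D-9.2 .$$

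*Step 6: inversion.* By (6) and $j\le\rho_t\le n$, we have $\log M_t^j\le\log(\rho_t/\delta)+2\log D$. Let $Y=(1-3/\underline n)\Lambda\ge\Lambda/2$. Then
$$Y-2\log(1+2Y)\le x-3.8 .$$
The left side increases for $Y\ge3/2$. Since $x\ge30$, it exceeds $x$ at $Y=3x/2$. Hence $Y\le3x/2$, and
$$Y\le x-3.8+2\log(4x)\le x+2\log x-1 .$$
Inequality (7) concludes the proof. ∎

## Appendix D. Thresholds

### D.1 Proof of Theorem 5

Suppose that the rule stops at time $t$ and recommends $a\ne a^\star$. For any $y$, the segment from $(\mu_{t,a},\mu_{t,a^\star})$ to $(\mu_a+y,\mu_{a^\star}+y)$ meets the diagonal at some point $(\lambda,\lambda)$. Both coordinates of that point are at least as close to the empirical means as those of the endpoint. Hence $Z_{a^\star}(t)\le W_t$ for the pair $\{a,a^\star\}$.

**(a)** Apply Theorem 11 at level $\delta/(K-1)$ to each such pair. A record is a new maximum or minimum among the rewards of its arm, so $\rho_t\le R_{t,a}+R_{t,a^\star}\le n$. The threshold (2) increases with $r$, which gives the claim.

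**(b)** Consider the i.i.d. absolute noises of one arm, with ties broken by independent uniform variables. Let $I_k$ indicate that the $k$-th one is the largest so far. The $I_k$ are independent Bernoulli variables with means $1/k$ (Rényi, 1962). Therefore $2^{I_1+\dots+I_k}/(k+1)$ is a martingale with mean one.

By Ville's inequality, with probability at least $1-\delta/2$ we have $I_1+\dots+I_k\le\log_2(2K(k+1)/\delta)$ for all arms and all $k$. On this event, $\rho_t\le2\log_2(2Kn/\delta)=r/2$ for every pair with $\underline n\ge1$. Apply Theorem 11 at level $\delta/(2(K-1))$. ∎

### D.2 Proof of Theorem 6

Let $b$ be the smallest positive integer such that $b\ge\max_{2N\le t\le4N}c(t,\delta)$. The claim is immediate if the maximum is infinite or if $b>y$, so assume $b\le y$. Put $k=6b^2\le N$ and $J=\lfloor N/k\rfloor\ge N/(12b^2)$.

Start from independent standard Gaussian noises. After the first $N$ pulls of arm 2, form $J$ consecutive blocks of $k$ pulls of that arm. Multiply the noises of block $j$ by $B^j$, where $B>1$.

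Let $\mathbb P_0$ be the resulting law when $\mu=(0,0)$. On a finite horizon it is the total variation limit of the laws with $\mu=(\pm\varepsilon,0)$. So each arm is recommended by time $4N$ with $\mathbb P_0$-probability at most $\delta$. Thus $\mathbb P_0(\tau_\delta\le4N)\le2\delta$ for every $B$.

Let $S_j$ and $V_j$ be the sum and the sum of squares of the standard Gaussians in block $j$. Let $n=N+jk$. The GLR statistic at time $2n$ is unchanged when all rewards are divided by $B^j$. By (3), as $B\to\infty$ it converges almost surely to
$$-\frac n2\log\Big(1-\frac{S_j^2}{nV_j}\Big)\ge\frac{S_j^2}{2V_j}.$$
Let $q=\mathbb P(S_1^2>2bV_1)$. The blocks are independent, so Fatou's lemma gives $1-(1-q)^J\le2\delta$. Hence $qJ\le-\log(1-2\delta)\le3\delta$.

To bound $q$, write $S_1^2=kG^2$ and $V_1=G^2+\chi$, where $G\sim\mathcal N(0,1)$ and $\chi\sim\chi^2_{k-1}$ are independent. If $G^2\ge2b+1$ and $\chi\le k-1$, then $S_1^2-2bV_1\ge k-4b^2>0$. The median of $\chi$ is below its mean. With the standard lower bound on the Gaussian tail, this gives
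$$q\ge\mathbb P(G\ge\sqrt{2b+1})\ge\frac{\sqrt{2b+1}}{2b+2}\,\varphi(1)e^{-b}\ge\frac{e^{-b}}{12\sqrt b}.$$
Therefore $Ne^{-b}\le432\,b^{5/2}\delta$, and so $b\ge y-\frac52\log y-7$. The maximum of the threshold is at least $b-1$. ∎

## Appendix E. Sample Complexity

### E.1 Proof of Theorem 7

For any sequence of weights, C-tracking ensures (Garivier and Kaufmann, 2016, Lemma 7)
$$N_{t,a}\ge\sqrt{t+K^2}-2K,\qquad\Big|N_{t,a}-\sum_{s=0}^{t-1}w_{s,a}\Big|\le K(1+\sqrt t). \tag{10}$$
The sampling rule does not depend on $\delta$, so we regard it as running forever.

Write $F(w)=F(w;\mu,\sigma^2)$ and $F^\star=1/T^\star(\mu,\sigma^2)$. The function $F$ is nonnegative and concave in $w$. It is jointly continuous in $w$ and the parameters near $(\mu,\sigma^2)$, since $\lambda$ can be restricted to a compact interval.

Fix $\varepsilon\in(0,1/6)$. Choose a neighborhood $U$ of $(\mu,\sigma^2)$ on which the variances are positive, the best arm is unchanged, and $F$ changes by at most $\varepsilon F^\star$ uniformly in $w$. Let $T_U$ be the first time from which the estimates remain in $U$.

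For $s\ge T_U$ we have $F(w_s)\ge(1-2\varepsilon)F^\star$. By concavity, $F(t^{-1}\sum_{s<t}w_s)\ge(1-3\varepsilon)F^\star$ for $t\ge T_U/\varepsilon$. By (10) and uniform continuity, there is a deterministic $t_\varepsilon$ such that
$$\min_{a\ne\hat a_t}Z_a(t)=t\,F(N_t/t;\mu_t,\sigma_t^2)\ge(1-5\varepsilon)\,tF^\star\qquad\text{for }t\ge\max\{T_U/\varepsilon,t_\varepsilon\}.$$

By (2) and (10), after increasing $t_\varepsilon$, each threshold is at most $(1+\varepsilon)\log(1/\delta)+\varepsilon tF^\star$ for all $t\ge t_\varepsilon$ and all $\delta$. Therefore
$$\tau_\delta\le\frac{T_U}\varepsilon+t_\varepsilon+1+\frac{1+\varepsilon}{1-6\varepsilon}\,T^\star(\mu,\sigma^2)\log\frac1\delta. \tag{11}$$
This proves the first claim. The second follows from (10) and the strong law of large numbers.

For the last claim we use a theorem of Baum and Katz (1965). For i.i.d. variables with $\mathbb E|Y|^3<\infty$ and running averages $\bar Y_k$, and for any $\eta>0$,
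$$\sum_{n\ge1}n\,\mathbb P\Big(\sup_{k\ge n}|\bar Y_k-\mathbb EY|>\eta\Big)<\infty .$$
Apply it to the noises and to their squares. It shows that the estimates lie in $U$ once all counts exceed some random $L$ with $\mathbb EL^2<\infty$. By (10), $T_U\le(L+2K+1)^2$ is integrable. Take expectations in (11), and let $\delta\to0$ and then $\varepsilon\to0$. ∎

### E.2 Proof of Theorem 9(a)

By Lemma 3, there is a law $P$ with mean $m$ and variance $s^2\in(0,\infty)$ such that $\mathrm{KL}(P,Q)<d(m/s)$. In particular, $m\ne0$. For $\varepsilon\in(0,1)$, the instances
$$\nu=(\mathcal N(\varepsilon m,\varepsilon^2),\,Q),\qquad\nu'=(\mathcal N(\varepsilon m,\varepsilon^2),\,P)$$
have different best arms.

Under $\nu'$, the GLR statistic at time $2n$, divided by $n$, converges almost surely to a constant $C_\varepsilon$. By (3), $C_\varepsilon\to d(m/s)$ as $\varepsilon\to0$. Fix $\varepsilon$ and $\kappa$ such that $\mathrm{KL}(P,Q)<1/\kappa<C_\varepsilon$, and let $n=\lceil\kappa\log(1/\delta)\rceil$.

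Let $E$ be the event that the rule stops by time $2n$ and recommends the best arm of $\nu'$. The second condition of Definition 8 gives $\mathbb P_{\nu'}(\tau_\delta\le2n)\to1$. The first gives $\tau_\delta\to\infty$ almost surely. Since the empirical best arm is eventually correct, $\mathbb P_{\nu'}(E)\to1$.

By the data-processing inequality,
$$n\,\mathrm{KL}(P,Q)\ge\mathbb P_{\nu'}(E)\log\frac1{\mathbb P_\nu(E)}-\log2 .$$
Under $\nu$, the event $E$ is an error. The claim follows for any $\gamma\in(\kappa\,\mathrm{KL}(P,Q),1)$. ∎

### E.3 Proof of Theorem 9(b)

*A cheaper alternative.* Choose $(\alpha,\theta)$ with $\mathbb E_Qe_{\alpha,\theta}>1$. Then $\theta\ne0$, and by continuity we may assume $\alpha\notin\{1,\sqrt2\}$. Set
$$m=\frac{1-\alpha^{-2}}\theta,\qquad v=\frac m\theta,\qquad s^2=\frac v{\alpha^2},\qquad x=\frac{|m|}s=\sqrt{\alpha^2-1}\notin\{0,1\}.$$
Then $v=m^2+s^2$. By Lemma 3, $e_{\alpha,\theta}$ is the density of $P=\mathcal N(m,s^2)$ with respect to $\mathcal N(0,v)$.

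Let $g$ be the density of $Q$ with respect to $\mathcal N(0,v)$, so that $\mathbb E_Pg=\mathbb E_Qe_{\alpha,\theta}>1$. For $Q_\varepsilon=(1-\varepsilon)\mathcal N(0,v)+\varepsilon Q$,
$$\mathrm{KL}(P,Q_\varepsilon)=d(x)-\eta_\varepsilon,\qquad\eta_\varepsilon=\mathbb E_P\log(1+\varepsilon(g-1)).$$
For $\varepsilon\le1/2$, the integrand divided by $\varepsilon$ is at least $-2$. Fatou's lemma gives $\liminf_{\varepsilon\to0}\eta_\varepsilon/\varepsilon\ge\mathbb E_Pg-1>0$. So $\eta_\varepsilon>0$ for all small $\varepsilon$.

*An instance on which it matters.* Take the arms $\mathcal N(m,s^2)$ and $\mathcal N(-s^2/m,s^2)$. Their gap is $s\Delta$, where $\Delta=x+1/x$. The identity
$$(1+y^2)(1+y'^2)=(y+y')^2+(1-yy')^2$$
shows that $\inf_{y+y'=\Delta}[d(y)+d(y')]=d(x)+d(1/x)=\log\Delta$. The uniform allocation then gives $T^\star(\mu,\sigma^2)\le2/\log\Delta$.

We may assume $\mathbb E[\tau_\delta]<\infty$ and $\delta<1/2.4$. Let $n_a=\mathbb E[N_{\tau_\delta,a}]/\log\frac1{2.4\delta}$. We use the change-of-measure inequality of Kaufmann, Cappé and Garivier (2016, Lemma 1). It gives $\sum_an_a\mathrm{KL}(\nu_a,\nu_a')\ge1$ whenever $\nu'$ is an instance of the model with a different best arm and with arm laws equivalent to those of $\nu$.

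We apply it to two alternatives. In the first, arm 1 becomes $Q_\varepsilon$ and arm 2 becomes the closest Gaussian with mean $0$. In the second, both arms become the closest Gaussians with mean $m-s^2/m$. In each case, a vanishing shift of the Gaussian arm 2 breaks the tie in the required direction. We obtain
$$n_1\,(d(x)-\eta_\varepsilon)+n_2\,d(1/x)\ge1,\qquad n_1\,d(1/x)+n_2\,d(x)\ge1. \tag{12}$$

Adding these inequalities gives $(n_1+n_2)\log\Delta\ge2+\eta_\varepsilon n_1$. So $n_1+n_2\le2/\log\Delta$ would force $n_1=0$. But then (12) and $x\ne1$ would give
$$n_2\ge\frac1{\min\{d(x),d(1/x)\}}>\frac2{\log\Delta},$$
which is a contradiction.

The nonnegative solutions of (12) form a closed set that does not depend on $\delta$. The minimum of $n_1+n_2$ over this set is attained, and it exceeds $2/\log\Delta\ge T^\star(\mu,\sigma^2)$. ∎
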